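# Multilinear Monomials with Mixed Sign Domains: The Worst Case of the Recursive Bounding Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization algorithms commonly relax a product of $n$ bounded variables by applying the bilinear envelopes recursively. Meyer and Floudas observed that, for a trilinear monomial with bounds of opposite signs, this scheme can be poor even when all groupings are imposed together. This paper determines how poor it can be in high degree. The loss at a point is measured by the gap between the upper and lower bounds of the scheme, divided by the gap between the concave and convex envelopes. If $m\ge2$ variables have bounds of opposite signs, the supremum of this ratio over all boxes and points is $m/2+O(\ln m)$, whatever the degree. If no variable changes sign, the ratio is bounded by an absolute constant. Using the exact envelopes of all products of up to $r$ factors in the recursion leaves the leading term $m/2$ unchanged, provided $r=o(m/\ln m)$. In contrast, four explicit linear inequalities, chosen according to the point, reduce the ratio to an absolute constant on every box.

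**Key words:** Concave envelope, Convex envelope, Mixed sign domain, Multilinear monomial, Recursive McCormick relaxation

## 1. Introduction

Branch and bound methods for nonconvex programs replace each product of variables by a linear relaxation. The tightest relaxation over a box is given by the convex and concave envelopes, which are polyhedral and are generated by the vertices of the box (Rikun, 1997). Their facets were found by McCormick (1976) and Al-Khayyal and Falk (1983) for two variables, and by Meyer and Floudas (2004a, b) for three. In higher degree, descriptions have been given for special boxes (Adams et al., 2019; Xu et al., 2020; Lee et al., 2026). The usual substitute is the recursive arithmetic interval (rAI) scheme, also called the recursive McCormick relaxation, which multiplies two factors at a time (Hamed, 1991).

Meyer and Floudas (2004b, Section 6) compared their facets with the strongest form of this scheme, in which all three groupings are used at once. They singled out the box $[-1,2]^3$ as one where it performs badly. Their comparison suggests three questions. How much can the strongest form of the scheme lose in degree $n$? Are the mixed signs responsible? Does it help to build the recursion from trilinear envelopes?

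Earlier work identifies some boxes where nothing is lost. The scheme is exact if all lower bounds are zero (Ryoo and Sahinidis, 2001), or if all intervals are symmetric about zero (Luedtke et al., 2012). Cafieri et al. (2010) and Belotti et al. (2013) showed that grouping into longer terms gives relaxations that are at least as tight. Speakman and Lee (2017) compared the trilinear groupings by volume on nonnegative boxes, and Makhoul and Speakman (2025) computed the volume of the trilinear hull on general boxes. The pointwise ratio of gaps used below was studied for bilinear functions by Luedtke et al. (2012). Boland et al. (2017) proved that its worst value for that class is of order $\sqrt n$. We know of no earlier determination of its growth for a single monomial over general boxes.

This paper answers the three questions. The worst ratio is asymptotically half the number of mixed sign variables, the other variables do not affect its growth, and the trilinear envelopes do not improve its leading term.

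Let $n\ge2$, $N=\{1,\dots,n\}$, and $\mathbf x=\prod_{i\in N}[\underline x_i,\overline x_i]$ with $\underline x_i<\overline x_i$. A variable has *mixed sign* if $\underline x_i<0<\overline x_i$. For $S\subseteq N$ let $f_S(x)=\prod_{i\in S}x_i$, let the interval $\mathbf w_S$ be the range of $f_S$ over $\mathbf x$, and let $|\mathbf w_S|$ be its length. Put $f=f_N$. The *envelope gap* $G(x)$ is the concave envelope of $f$ at $x$ minus the convex envelope. It is a nonnegative concave function.

Write $\mathcal C_l(\cdot)$ for the convex hull of the graph of the product of $l$ variables over a box. The *recursive scheme of order* $r\ge2$ has a variable $w_S$ for every nonempty $S\subseteq N$, with $w_{\{i\}}=x_i$. Its constraints are

$$
(w_{S_1},\dots,w_{S_l},\,w_{S_1\cup\dots\cup S_l})\in\mathcal C_l(\mathbf w_{S_1}\times\dots\times\mathbf w_{S_l}) \tag{1.1}
$$

for all pairwise disjoint nonempty sets $S_1,\dots,S_l$ with $2\le l\le r$. Its gap $G_r(x)$ is the length of the interval of feasible values of $w_N$. The case $r=2$ is the rAI scheme with all groupings. For $n=3$ it is the system of Meyer and Floudas, together with the corresponding upper bounding inequalities.

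A *sequential scheme* multiplies the variables one at a time in a given order, and so keeps only $n-1$ of the bilinear constraints (1.1). Let $g(x)$ be the least gap at $x$ of a sequential scheme. Then

$$G(x)\le G_r(x)\le G_2(x)\le g(x).$$

Finally, $\rho_r(n,m)$ is the supremum of $G_r(x)/G(x)$ over all boxes in $\mathbb R^n$ with exactly $m$ mixed sign variables and all points with $G(x)>0$.

We write $[k]=\{1,\dots,k\}$, $(j,k]=[k]\setminus[j]$, and $z(S)=\sum_{i\in S}z_i$ for a vector $z$.

## 2. Basic Gap Estimates

Multiplying a variable by a nonzero constant scales all gaps by the same factor. Dividing each variable by a bound of largest absolute value, we may assume that

$$\mathbf x=\prod_{i\in N}[a_i,1],\qquad -1\le a_i<1 .$$

The mixed sign variables are those with $a_i<0$. Let $\delta_i=1-a_i$. Fix $x\in\mathbf x$, let $v_i\in\{a_i,1\}$ be a bound nearest to $x_i$, and put

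$$e_i=|x_i-v_i|,\qquad \epsilon_i=e_i/\delta_i\le\tfrac12,\qquad P(S)=\prod_{i\in S}|v_i|,\qquad P_k=P(N\setminus[k]).$$

The symbol $P_k$ refers to the numbering of the variables in force at the time. We abbreviate $G(x)$ to $G$.

The function $f_S$ takes the values $1$ and $\prod_{i\in S}\max\{a_i,0\}$. Both $f_S$ and its partial derivatives are at most $1$ in absolute value. Hence

$$
\max\{1-P(S),\,1-e^{-\delta(S)}\}\le|\mathbf w_S|\le\min\{2,\delta(S)\}. \tag{2.1}
$$

Let $g_S$ be the least gap at $x$ of a sequential scheme for $f_S$, with $g_S=0$ if $|S|\le1$. The first lemma below bounds $g_S$ from above, and the other three bound $G$ from below. Their proofs are in the appendix.

LEMMA 2.1. *For every $S$ we have $g_S\le2$. For $i\notin S$,*
$$g_{S\cup\{i\}}\le|v_i|\,g_S+e_i\,|\mathbf w_S|.$$

A *cell* is a vector $\ell$ with $0\le\ell_i\le\delta_i$. It is *full* on $S$ if $\ell_i=\delta_i$ for all $i\in S$. When a cell is specified, coordinates that are not mentioned are zero. A cell determines the sub-box
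$$Q(\ell)=\{y\in\mathbf x:|y_i-v_i|\le\ell_i\text{ for all }i\}.$$
Let $\Gamma(\ell)$ and $M(\ell)$ be the maxima of $G(y)$ and $|f(y)|$ over $Q(\ell)$. If $\ell$ is full on $S$, then $M(\ell)\ge P(N\setminus S)$.

A *packing with budget* $z$ is a finite family of cells $\ell^\theta$ with weights $\lambda_\theta\ge0$ such that $\sum\lambda_\theta\le\frac12$ and $\sum\lambda_\theta\ell^\theta\le z$. Its *value* is $\sum\lambda_\theta\Gamma(\ell^\theta)$.

LEMMA 2.2. *Every packing with budget $(e_1,\dots,e_n)$ has value at most $G$.*

LEMMA 2.3. *Let $\ell$ be a cell and let $S,T\subseteq N$ be disjoint. Then*
$$\Gamma(\ell)\ge\tfrac12M(\ell)\,\omega_S\,\omega_T .$$
*Here $\omega_S$ may be taken to be $\frac12\min\{1,\ell(S)\}$, or to be $|\mathbf w_S|$ if $\ell$ is full on $S$, and likewise for $T$. In particular, $\Gamma(\ell)\ge M(\ell)/8$ whenever $\ell(N)\ge4$.*

LEMMA 2.4. *Let $0\le\lambda\le\frac12$, $Z\subseteq N$, and $E=\sum_{i\in Z}\delta_i\min\{\epsilon_i,\lambda\}$.*

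(a) *If $S\cap Z=\emptyset$, $|\mathbf w_S|\ge\frac12$, and $\epsilon_i\ge\lambda$ for all $i\in S$, then $P(N\setminus S)\min\{\lambda,E\}\le8G$.*

(b) *If $E\ge4\lambda$, then $P(N)\min\{1,E\}\le32G$.*

The use of concavity in Lemma 2.2, and of a large cut in Proposition 5.1 below, follows Luedtke et al. (2012).

## 3. Main Results: Upper Bounds on the Gap Ratio

THEOREM 3.1. *There is an absolute constant $C$ such that, for every box in $\mathbb R^n$ with $m$ mixed sign variables and every point $x$ of the box,*

$$g(x)\le\Big(\frac m2+10\ln(m+1)+C\Big)G(x). \tag{3.1}$$

*In addition,*

$$g(x)\le2(n-1)\,G(x). \tag{3.2}$$

The same bounds follow for $G_2$. The ordering that achieves them may depend on $x$. If no variable changes sign, (3.1) bounds the ratio independently of the degree and of the box. Our value of $C$ is very large, so (3.2) is the better bound in moderate degree.

The proof shows that $m$ in (3.1) need only count the mixed sign variables with $\frac13<|a_i|<1$. Intervals that are exactly symmetric, or very asymmetric, do not contribute.

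### 3.1. ILLUSTRATION 1

Take the box $[-1,2]^3$ and the point $x_1=x_2=x_3=-1+s$, with $0<s\le\frac34$. The active envelope facets are

$$w\ge-\tfrac12(x_1+x_2+x_3)-\tfrac52,\qquad w\le x_1+x_2+x_3+2 .$$

They give $-1-\frac32s\le w\le-1+3s$, so $G=\frac92s$.

In each grouping, the bilinear variable $w'$ has bounds $[-2,4]$, and at this point it ranges over $[1-2s,1+s]$. The binding constraints on $w$ are $-w'-2s\le w\le-w'+4s$. They give $-1-3s\le w\le-1+6s$. Hence $G_2=9s=2G$.

This example also shows why we compare two-sided gaps. The monomial lies $3s^2-s^3$ below the concave envelope and $3s+3s^2-s^3$ below the rAI upper bound. The ratio of these one-sided distances is unbounded already in degree three.

## 4. Main Results: Boxes Attaining the Bound

THEOREM 4.1. *Let $2\le m\le n$ and*
$$\mathbf x=[-1,3]\times[-2,4]\times\dots\times[-m,m+2]\times[0,1]^{n-m}.$$
*Let $x_k=-k+2t$ for $k\le m$ and $x_k=1$ for $k>m$. For all sufficiently small $t>0$, we have $G(x)>0$ and*

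$$\frac{G_2(x)}{G(x)}\ge\frac{m(m-5)}{2\,(m+\ln(m+1))}\ge\frac{m-5-\ln(m+1)}{2}.$$

Theorems 3.1 and 4.1 together give the following.

COROLLARY 4.2. *Uniformly for $2\le m\le n$,*
$$\rho_2(n,m)=\frac m2+O(\ln m).$$
*In particular, the worst ratio over all boxes in degree $n$ is $n/2+O(\ln n)$.*

### 4.1. ILLUSTRATION 2

On the symmetric box $\prod_{k=1}^{100}[-(k+1),k+1]$ the rAI scheme is exact, by the theorem of Luedtke et al. Translating this box by $(1,\dots,1)$ gives the box of Theorem 4.1. There the gap of the scheme exceeds $45$ times the envelope gap at some points, although every subproduct and every grouping is used.

## 5. Proofs for the Bounds on the Gap Ratio

### 5.1. THE UPPER BOUNDS

*Proof of* (3.2). Number the variables so that $\epsilon_1\ge\dots\ge\epsilon_n$. Lemma 2.1 gives
$$g(x)\le\sum_{k=2}^n e_k\,|\mathbf w_{[k-1]}|\,P_k .$$
Give weight $\epsilon_k$ to the cell that is full on $[k]$. Lemmas 2.2 and 2.3, with the sets $[k-1]$ and $\{k\}$, show that the $k$th term is at most $2G$. □

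For (3.1) we split the variables into an initial group and a remainder. Propositions 5.1 and 5.2 show that the initial group costs only a constant. Proposition 5.3 treats the remainder and produces the coefficient $\frac12$.

PROPOSITION 5.1. *For every $Y\subseteq N$, $\;P(N)\,g_Y\le208\,G$.*

*Proof.* Let $Y=[s]$ with $\epsilon_1\ge\dots\ge\epsilon_s$. Let $h\le s$ be the first index with $\delta([h])\ge1$, or $h=s$ if there is none. Then $\delta([h])\le3$. Put
$$D=\sum_{i<k\le h}\delta_i\delta_k\epsilon_k,\qquad E=\sum_{h<k\le s}e_k .$$
By Lemma 2.1 and (2.1),
$$g_Y\le\min\{2,D+2E\}\le D+2\min\{1,E\}.$$

A random partition of $[h]$ into two sets separates each pair with probability $\frac12$. So some partition $S,T$ satisfies
$$\sum_{i\in S,\,k\in T}\delta_i\delta_k\min\{\epsilon_i,\epsilon_k\}\ge D/2 .$$
For $k\le h$ take the cell that is full on $[k]$, with weight $\epsilon_k-\epsilon_{k+1}$ if $k<h$ and weight $\epsilon_h$ if $k=h$. Since $\delta([h])\le3$, Lemma 2.3 shows that this cell has
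$$\Gamma\ge P(N)\,\delta(S\cap[k])\,\delta(T\cap[k])/72 .$$
Summing with the weights and using Lemma 2.2 gives $P(N)D\le144G$.

If $h=s$ then $E=0$. Otherwise $|\mathbf w_{[h]}|\ge\frac12$ by (2.1), and we apply Lemma 2.4 with $\lambda=\epsilon_h$ and $Z=(h,s]$. We use part (a) with the set $[h]$ if $E\le4\lambda$, and part (b) if not. Either way $P(N)\min\{1,E\}\le32G$. Since $144+2\cdot32=208$, the result follows. □

PROPOSITION 5.2. *If $j\in H\subseteq N$, then $P(N\setminus\{j\})\,g_H\le416\,G$.*

*Proof.* If $|v_j|\ge\frac12$, this follows from Proposition 5.1. Otherwise $v_j=a_j$ and $\frac12<\delta_j<\frac32$. Put
$$E=\sum_{i\in H\setminus\{j\}}\delta_i\min\{\epsilon_i,\epsilon_j\}.$$

Multiplying by $x_j$ last gives $g_H\le|v_j|g_{H\setminus\{j\}}+3\epsilon_j$. Alternatively, take first the set $Y=\{i\in H\setminus\{j\}:\epsilon_i\ge\epsilon_j\}$, then $j$, then the rest of $H$. By Lemma 2.1 and (2.1), this gives $g_H\le|v_j|g_Y+2E$. So for some set $Y'$,
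$$g_H\le|v_j|\,g_{Y'}+3\min\{\epsilon_j,E\}.$$
Multiply by $P(N\setminus\{j\})$. The first term becomes at most $208G$ by Proposition 5.1. The second becomes at most $24G$ by Lemma 2.4(a) with $S=\{j\}$. □

Put $b_i=1-|v_i|$ and
$$K=\frac m2+10\ln(m+1)+96\cdot3^{15}+1 .$$

PROPOSITION 5.3. *Let $U$ be the union of disjoint sets $S,T$ with $P(S)\le\frac12$, and let $\kappa=\min\{1,2-2P(T)\}$. There is a packing, with budget $b_i$ for $i\in U$ and zero elsewhere, whose value $V$ satisfies*
$$2\kappa\,P(N\setminus U)\le KV .$$

*Proof.* Let $\beta_i=b_i/\delta_i$. This equals $0$ if $|v_i|=1$, equals $1$ if $v_i=a_i\ge0$, and equals $(1-|a_i|)/(1+|a_i|)$ if $v_i=a_i<0$.

Let $L=\{i\in U:\beta_i\ge\frac12\}$. The variables of $U$ with $0<\beta_i<\frac12$ all have mixed sign. For this proof, number them $1,\dots,s$ with $\beta_1\ge\dots\ge\beta_s$. Then $s\le m$, and for $k\le s$,
$$|v_k|=\frac{1-\beta_k}{1+\beta_k},\qquad\delta_k=\frac2{1+\beta_k}.$$
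Put $M_k=P(N\setminus(L\cup[k]))$ for $0\le k\le s$. Then $M_{k-1}=|v_k|M_k$ and $M_s=P(N\setminus U)$. The function $\ln\frac{1+\beta}{1-\beta}$ is convex on $[0,\frac12]$, so it is at most $\beta\ln9$ there. Hence

$$M_k\le9^{\beta([k])}M_0. \tag{5.1}$$

*Case 1: $\beta([s])<7$.* Give weight $\frac12$ to the cell with $\ell_i=\min\{\delta_i,2b_i\}$ on $U$. It is full on $L$. Since $\ell_i\ge b_i$ on $U$, we have $\ell(S)\ge1-P(S)\ge\frac12$ and $\ell(T)\ge1-P(T)\ge\kappa/2$. Lemma 2.3 gives $V\ge\kappa M_0/64$. By (5.1), $2\kappa M_s\le128\cdot9^7\,V\le KV$.

The remaining cases use a packing $\mathcal F_h$, defined for $2\le h\le s$. For $k=h,\dots,s$ it contains the cell that is full on $L\cup[k]$, with weight $\beta_k-\beta_{k+1}$, where $\beta_{s+1}$ is read as $0$. Its total weight is $\beta_h$, and it uses $\delta_i\min\{\beta_i,\beta_h\}$ of the budget of each $i\in L\cup[s]$.

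Put $\phi_k=(1+\beta_{k-1})^{-2}$. This sequence is nondecreasing and at least $\frac49$. By Lemma 2.3 with the sets $\{k-1\}$ and $\{k\}$, the $k$th cell has $\Gamma\ge2\phi_kM_k$. Summation by parts shows that the value $V_h$ of $\mathcal F_h$ satisfies
$$\frac{V_h}2\ge\frac49\beta_hM_h+\sum_{k=h+1}^s\phi_k\beta_k(M_k-M_{k-1}).$$
Let $y_k=\sqrt{M_k}$. From $(1+\beta_k)M_{k-1}=(1-\beta_k)M_k$ we obtain
$$\beta_k(M_k-M_{k-1})=\Big(1+\sqrt{1-\beta_k^2}\Big)(y_k-y_{k-1})^2\ge(2-\beta_{k-1}^2)(y_k-y_{k-1})^2 .$$
Also $(1+\beta)^2\le(2-\beta^2)(\frac12+2\beta)$ for $0\le\beta\le\frac12$. Therefore

$$\frac{V_h}2\ge\frac49\beta_h\,y_h^2+\Sigma_h,\qquad\text{where}\quad\Sigma_h=\sum_{k=h+1}^s\frac{(y_k-y_{k-1})^2}{\frac12+2\beta_{k-1}}. \tag{5.2}$$

In each remaining case we find an index $h$, a number $\alpha>0$, and a packing of value $V$ with

$$\frac V2\ge\frac{y_h^2}{\alpha}+\Sigma_h,\qquad\alpha\le\frac h2+96\cdot3^{15},\qquad\beta_k<\frac5k\ \text{ for }h<k\le s. \tag{5.3}$$

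This suffices, because $\kappa\le1$ and the Cauchy–Schwarz inequality gives
$$M_s=\Big(y_h+\sum_{k=h+1}^s(y_k-y_{k-1})\Big)^2\le\frac V2\Big(\alpha+\frac{s-h}2+2\sum_{k=h}^{s-1}\beta_k\Big)\le\frac{KV}2 .$$
The last step uses $2\sum_{k=h}^{s-1}\beta_k\le1+10\ln s$.

*Case 2: $\beta([s])\ge7$, and $k\beta_k\ge5$ for some $k\le s$.* Let $h$ be the last such index, so that $h>10$. By (5.2), the packing $\mathcal F_h$ satisfies (5.3) with $\alpha=9/(4\beta_h)\le h/2$.

*Case 3: $\beta([s])\ge7$, and $k\beta_k<5$ for all $k\le s$.* Let $h$ be the first index with $\beta([h])\ge7$. Then $h\ge15$, $\beta_h<\frac13$, and $\sum_{k\le h}(\beta_k-\beta_h)>2$.

Add to $\mathcal F_h$ a cell of weight $\frac16$ that is full on $L$ and has $\ell_k=2(\beta_k-\beta_h)$ for $k\le h$. The total weight stays below $\frac12$, so the budgets on $L$ are respected. An index $k\le h$ now uses $\delta_k\beta_h+(\beta_k-\beta_h)/3\le\delta_k\beta_k=b_k$.

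The new cell has $\ell(N)\ge4$, so it adds at least $M_0/48$ to the value. Since $\beta([h])<7.5$, (5.1) gives $M_h\le3^{15}M_0$. Thus (5.3) holds with $\alpha=96\cdot3^{15}$. □

*Proof of* (3.1). If $P(N)>\frac12$, Proposition 5.1 gives $g(x)\le416G$. So assume $P(N)\le\frac12$.

Let $\pi_i=\min\{1,e_i/b_i\}$, with $\pi_i=1$ if $b_i=0$. Number the variables so that $\pi_1\ge\dots\ge\pi_n$, and put $\pi_{n+1}=0$. This is a ratio rule of the kind familiar in scheduling (Smith, 1956). Let $j$ be the first index with $P([j])\le\frac12$. Let $h$ be the larger of $j$ and the number of indices with $\pi_i=1$.

For $k>h$ we have $e_kP_k=\pi_kb_kP_k=\pi_k(P_k-P_{k-1})$. Lemma 2.1 and summation by parts give

$$g(x)\le P_h\,g_{[h]}+2\sum_{k>h}(\pi_k-\pi_{k+1})(P_k-P_h). \tag{5.4}$$

For each $k\ge j$, take the packing of Proposition 5.3 for $S=[j]$ and $T=(j,k]$, and multiply its weights by $\pi_k-\pi_{k+1}$. The union of these families has total weight at most $\frac12$. It uses at most $\pi_ib_i\le e_i$ in coordinate $i$. By Lemma 2.2,

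$$2\sum_{k\ge j}(\pi_k-\pi_{k+1})\,\kappa_kP_k\le KG,\qquad\text{where}\quad\kappa_k=\min\{1,\,2-2P((j,k])\}. \tag{5.5}$$

Suppose first that $P((j,h])\le\frac12$. Then $h>j$, so $\pi_h=1$, and $\kappa_k=1$ for $k\ge h$. Substituting $g_{[h]}\le2$ in (5.4) gives
$$g(x)\le2\sum_{k\ge h}(\pi_k-\pi_{k+1})P_k\le KG .$$

Suppose next that $P((j,h])>\frac12$. Since $P([j-1])>\frac12$ as well, $P_h\le4P(N\setminus\{j\})$. By Proposition 5.2, the first term of (5.4) is at most $1664G$. For $k>h$ we have $P_k-P_h\le P_k-P_j\le\kappa_kP_k$, so the second term is at most $KG$ by (5.5).

In all cases $g(x)\le(K+1664)G$. □

### 5.2. THE LOWER BOUND

It is enough to treat $n=m$. Additional variables in $[0,1]$ are fixed at $1$, which does not change $G$. A feasible vector for $m$ variables extends by $w_S=w_{S\cap[m]}$, with $w_\emptyset=1$. The constraints (1.1) continue to hold, since $\mathbf w_S\supseteq\mathbf w_{S\cap[m]}$ and factors equal to $1$ may be dropped.

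A different scaling is convenient here. Let $d_1\ge\dots\ge d_m>0$ and $R_i=1+d_i$. We use the box $\prod_i[-R_i,1]$ and the point $x(t)=(1-td_1,\dots,1-td_m)$. For small $t>0$ this point is interior, so $G(x(t))>0$. Put
$$R_S=\prod_{i\in S}R_i,\qquad\gamma_S=R_S\big/\min_{i\in S}R_i,\qquad\beta_i=\frac{d_i}{2+d_i}.$$

PROPOSITION 5.4. *Whenever $x(t)$ lies in the box,*
$$G(x(t))\le2t\sum_{k=1}^m\beta_k\big(1+d_kR_{[k-1]}\big).$$

*Proof.* A point $(x(t),w)$ of the convex hull of the graph is the mean of $(X,f(X))$ for a random vertex $X$. Let $Z=\{i:X_i=-R_i\}$. Then $\Pr(i\in Z)=t\beta_i$. At every vertex,
$$2-R_Z-2|Z|\le f(X)\le R_Z,\qquad R_Z-1\le\sum_{k\in Z}d_kR_{[k-1]} .$$
Taking expectations confines $w$ to an interval of the stated length. □

PROPOSITION 5.5. *Let $\Phi$ be a real function on the subsets of $[m]$ such that*

$$|\Phi(S\cup J)-\Phi(S)|\le\gamma_S\,d(J) \tag{5.6}$$

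*for all disjoint $S,J$ with $|S|\ge2$ and $1\le|J|\le r-1$. Suppose that $\Phi(S)+d(S)\le c$ whenever $1\le|S|\le r$. Then for all sufficiently small $t>0$,*
$$G_r(x(t))\ge2t\,(\Phi([m])-c).$$

*Proof.* Define
$$u^+_S=\max\{-d(S),\,\Phi(S)-c\},\qquad u^-_S=\min\{-d(S),\,c-\Phi(S)\}.$$
It suffices to show that $w_S=1+tu_S$ is feasible for small $t$, for both $u=u^+$ and $u=u^-$. Both choices have $u_S=-d(S)$ when $|S|\le r$. Both satisfy (5.6) in place of $\Phi$, because $\gamma_S\ge1$.

The monomial $f_S$ takes the values $(-1)^{|S|}R_S$ and $(-1)^{|S|-1}\gamma_S$. Hence $[-\gamma_S,\gamma_S]\subseteq\mathbf w_S$, and $1$ is interior to $\mathbf w_S$ when $|S|\ge2$. There are finitely many constraints (1.1), and they are of three kinds.

*All parts are singletons, with union $J$.* For each $j\in J$, with probability $t\beta_j$, set $X_j=-R_j$ and all other coordinates to $1$. With the remaining probability set every coordinate to $1$. Then $\mathbb EX_j=1-td_j$ for $j\in J$, and $\mathbb Ef_J(X)=1-td(J)=w_J$, as required.

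*Exactly one part $S$ is not a singleton, and the other parts have union $J$.* Use the same $X$. The number $\omega=(u_S-u_{S\cup J})/d(J)$ lies in $\mathbf w_S$ by (5.6). Let $W=\omega$ if some $X_j\ne1$, and $W=\omega'$ otherwise, where $\omega'$ is chosen so that $\mathbb EW=w_S$. As $t\to0$ we have $\omega'\to1$, so $\omega'\in\mathbf w_S$ for small $t$. Finally,
$$\mathbb E[Wf_J(X)]=w_S-t\omega\,d(J)=w_{S\cup J}.$$

*At least two parts are not singletons.* Two factors can then be moved in both directions from $1$. So at $(1,\dots,1)$ the convex envelope of the product is below $1$ and the concave envelope is above $1$. The envelopes are continuous, so the constraint holds for small $t$. □

*Proof of Theorem 4.1.* Take $d_k=2/k$. Multiplying the $k$th variable by $-k$ gives the box and the point of the theorem. Here $R_{[k]}=(k+1)(k+2)/2$, $\beta_k=1/(k+1)$, and $\beta_kd_kR_{[k-1]}=1$. Proposition 5.4 gives
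$$G\le2t\,(m+\ln(m+1)).$$

Let $\varphi(y)=(\max\{0,\sqrt y-\sqrt6\})^2$ and $\Phi(S)=\varphi(R_S)$. The derivative $\varphi'(y)=\max\{0,1-\sqrt{6/y}\}$ is nondecreasing. If $|S|=k\ge2$ and $j\notin S$, then $R_{S\cup\{j\}}\le3R_{[k]}\le\frac32(k+2)^2$. Hence
$$\varphi'(R_{S\cup\{j\}})\le\frac k{k+2}=\frac1{R_k}\le\frac1{\min_{i\in S}R_i}.$$
Since $R_{S\cup\{j\}}-R_S=d_jR_S$, condition (5.6) holds for $r=2$. For $|S|\le2$ we have $R_S\le6$ and $d(S)\le3$, so we may take $c=3$.

The theorem is trivial for $m\le5$. For $m>5$, the bound $R_{[m]}\ge(m+1)^2/2$ gives $2\Phi([m])\ge(m-\frac52)^2$. By Proposition 5.5, $G_2\ge t\,m(m-5)$, which proves the first inequality. The second follows from $(m+z)(m-5-z)\le m(m-5)$ with $z=\ln(m+1)$. □

## 6. Comparison with Other Bounding Schemes

### 6.1. RECURSIVE USE OF TRILINEAR AND HIGHER ORDER ENVELOPES

The scheme of order three adds the facets of Meyer and Floudas for every triple of disjoint subproducts. It is exact in degree three. In high degree, neither it nor schemes of much larger order improve the leading term.

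THEOREM 6.1. *For $r\ge2$ and $2\le m\le n$,*
$$\rho_r(n,m)\ge\frac m2-2\sqrt{rm\ln m}.$$
*Consequently, $\rho_r(n,m)=(\frac12+o(1))\,m$ as $m\to\infty$ whenever $r=o(m/\ln m)$.*

*Proof.* The second statement follows from the first and Theorem 3.1. Let $\xi=\sqrt{rm\ln m}$. We may assume $r\ln m<m/16$, since otherwise the bound is not positive. Put
$$q=\big\lceil\sqrt{rm/\ln m}\,\big\rceil,\qquad s=\lceil q\ln m\rceil,\qquad p=m-s+q .$$
Then $4r\le q<s\le\xi+\ln m+1<m$.

In the setting of Section 5.2, take $d_k=2/q$ for $k\le s$ and $d_{s+i}=2/(q+i)$ for $1\le i\le m-s$. Then $R_{[s]}\ge\exp(s/q)\ge m$. With $A=R_{[s]}/((q+1)(q+2))$, we have
$$R_{[s+i]}=A(q+i+1)(q+i+2),\qquad R_{[m]}=A(p+1)(p+2).$$

Every $\beta_k$ is at most $1/(q+1)$. So each of the sums $\sum_{k\le m}\beta_k$ and $\sum_{k\le s}\beta_kd_kR_{[k-1]}$ is at most $R_{[s]}/(q+1)=A(q+2)$. For $k>s$ we have $\beta_kd_kR_{[k-1]}=2A$. Proposition 5.4 gives $G\le4tA(p+2)$.

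Let $\Phi(S)=(1+2/q)^{-r}R_S$. If $|J|\le r-1$, then $R_J-1\le d(J)(1+2/q)^{r-1}$, and (5.6) follows. We may take $c=2$. By Proposition 5.5,
$$G_r\ge2t\,R_{[m]}\Big(1-\frac{2r}q-\frac2m\Big).$$
Since $p+1\le m$, $mr/q\le\xi$ and $\ln m\le\xi$, we conclude that
$$\frac{G_r}G\ge\frac{p+1}2-\frac{mr}q-1\ge\frac{m-\xi-\ln m+q}2-\xi-1\ge\frac m2-2\xi .\qquad\square$$

### 6.2. ABSOLUTE VALUE INEQUALITIES

The growth with $m$ can be removed by bounding the absolute value of the product directly. Return to the scaling of Section 2. For any numbering of the variables and any $0\le h\le n$, put

$$p_k=\frac{x_k-a_k}{\delta_k},\qquad A_k=\prod_{i>k}|a_i|,\qquad\Lambda_h=\sum_{k>h}(A_k-A_{k-1})\,p_k,\qquad E_h=\sum_{k>h:\ a_k<0}p_k .$$

With $w_\emptyset=1$, consider the four linear inequalities

$$|w_N|\le A_h+\Lambda_h,\qquad|w_N-a_{h+1}\cdots a_n\,w_{[h]}|\le\Lambda_h+2A_hE_h. \tag{6.1}$$

The expression $A_h+\Lambda_h$ is the standard overestimator of a supermodular function (Lovász, 1983; Tawarmalani et al., 2013), applied to $\prod_{k>h}|x_k|$ on the vertices of the box.

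THEOREM 6.2. *The inequalities (6.1) hold whenever $x\in\mathbf x$ and $w_S=f_S(x)$. For every box and every point $x$ in it, there are a numbering and an index $h$ such that the sequential scheme for that numbering, together with (6.1), has gap at most $1000\,G(x)$ at $x$.*

*Proof.* By multilinearity it suffices to check validity at the vertices. There $|x_k|=|a_k|+(1-|a_k|)p_k$. With $F_k=\prod_{h<i\le k}|x_i|\le1$, we have
$$A_kF_k=A_{k-1}F_{k-1}+(A_k-A_{k-1})\,p_kF_{k-1},$$
so $A_h\le F_n\le A_h+\Lambda_h$. If $E_h=0$, the products $\prod_{k>h}x_k$ and $\prod_{k>h}a_k$ do not have opposite signs, and they differ by at most $\Lambda_h$. Otherwise $E_h\ge1$, and they differ by at most $\Lambda_h+2A_h$. Multiplying by $|w_{[h]}|\le1$ proves (6.1).

The inequalities do not depend on the order within $[h]$, which we choose to attain $g_{[h]}$. The gap is then at most

$$2\Lambda_h+A_h\min\{2,\,g_{[h]}+4E_h\}\le2\Lambda_h+A_h\,g_{[h]}+4A_h\min\{1,E_h\}. \tag{6.2}$$

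If $P(N)>\frac12$, take $h=n$ and use Proposition 5.1. Otherwise place the $n_0$ variables with $|v_i|=1$ first, and the others in order of decreasing $\epsilon_i$. Let $j>n_0$ be the first index with $P([j])\le\frac12$. Then $p_k=\epsilon_k$ for $k\ge j$, and $A_k=P_k$ for $k\ge j-1$. The set $S=(n_0,j]$ has $|\mathbf w_S|\ge\frac12$ by (2.1), and $P(N\setminus S)=P_j$.

For $k>j$, give weight $\epsilon_k-\epsilon_{k+1}$ to the cell that is full on $(n_0,k]$, where $\epsilon_{n+1}=0$. By Lemma 2.3 with the sets $S$ and $(j,k]$, and by (2.1), this cell has $\Gamma\ge(P_k-P_j)/4$. Lemma 2.2 and summation by parts give $\Lambda_j\le4G$.

Next apply Lemma 2.4 with $\lambda=\epsilon_j$ and $Z=\{k>j:a_k<0\}$. Here $E\ge E_j$, since $\delta_k\ge1$ on $Z$. Part (a) gives $P_j\min\{\epsilon_j,E_j\}\le8G$.

If $E_j\le4\epsilon_j$, take $h=j$. Then $P_jE_j\le32G$ and $P_j\le2P(N\setminus\{j\})$. By Proposition 5.2, the right side of (6.2) is at most $(8+832+128)G$.

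If $E_j>4\epsilon_j$, take $h=j-1$. Then $\Lambda_h\le\Lambda_j+P_j\epsilon_j\le12G$, $P_h\le2P(N)$, and $E_h\le\frac54E_j$. By Proposition 5.1 and Lemma 2.4(b), the right side of (6.2) is at most $(24+416+320)G$. □

## 7. Conclusions

The worst pointwise loss of the recursive bilinear scheme for a multilinear monomial is governed by the number $m$ of mixed sign variables. It is $m/2+O(\ln m)$ for $m\ge2$, and it is bounded in all degrees when no variable changes sign. Recursion on exact envelopes of $o(m/\ln m)$ factors has the same leading term, whereas the inequalities (6.1) give a bounded ratio on every box.

These are worst case results, and the lower bounds are proved at points close to a vertex. We have not optimized the absolute constants. The best constant for $m=0$ remains open, as does the exact worst ratio in small degree. For $n=3$ we have shown only that it lies between $2$ and $4$.

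## Appendix

*Proof of Lemma 2.1.* The first claim holds because $w_S\in\mathbf w_S\subseteq[-1,1]$. For the second, the two bilinear envelope inequalities that involve the bound $v_i$ state that
$$w_{S\cup\{i\}}-v_iw_S\in(x_i-v_i)\,\mathbf w_S .$$
The right side is an interval of length $e_i|\mathbf w_S|$. Append $i$ to a best ordering of $S$. □

*Proof of Lemma 2.2.* Let $y^\theta\in Q(\ell^\theta)$ attain $\Gamma(\ell^\theta)$, and define $z$ by
$$x=\sum\lambda_\theta y^\theta+\Big(1-\sum\lambda_\theta\Big)z .$$
The displacement of $z_i$ from $v_i$, measured into the box, lies between $0$ and $2e_i\le\delta_i$. So $z\in\mathbf x$. The claim follows because the envelope gap is concave and nonnegative. □

*Proof of Lemma 2.3.* Assume $M(\ell)>0$, and let $u\in Q(\ell)$ maximize every $|u_i|$. Let $1-\sigma$ and $1-\tau$ be the minima over $Q(\ell)$ of $f_S(y)/f_S(u)$ and $f_T(y)/f_T(u)$.

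Replace the coordinates of $u$ by minimizing ones on neither set, on $S$, on $T$, or on both. This gives the vertices of a parallelogram in $Q(\ell)$, at which $f/f(u)$ equals $1$, $1-\sigma$, $1-\tau$ and $(1-\sigma)(1-\tau)$. The averages of $f$ over the endpoints of the two diagonals differ by $\frac12M(\ell)\sigma\tau$. The envelope gap at the center is at least this large.

Since $|u_i|\le1$, the ratio $y_i/u_i$ can take the value $\max\{0,1-\ell_i\}\le\exp(-\ell_i)$. Hence
$$\sigma\ge1-\exp(-\ell(S))\ge\tfrac12\min\{1,\ell(S)\}.$$
If $\ell$ is full on $S$, then $|f_S(u)|=1$ and $\sigma=|\mathbf w_S|$. The same arguments apply to $\tau$.

Finally, suppose $\ell(N)\ge4$. Since every $\ell_i\le2$, a minimal set $S$ with $\ell(S)\ge1$ has $\ell(S)<3$. Take $T=N\setminus S$. □

*Proof of Lemma 2.4.* Both claims are trivial if $\lambda=0$, so let $\lambda>0$.

(a) Give weight $\lambda$ to the cell that is full on $S$ and has $\ell_i=\delta_i\min\{\epsilon_i,\lambda\}/\lambda$ on $Z$. By Lemmas 2.2 and 2.3,
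$$G\ge\tfrac18\lambda\,P(N\setminus S)\min\{1,E/\lambda\}.$$

(b) Let $\mu=\min\{\frac12,E/4\}$, so that $\mu\ge\lambda$. Give weight $\mu$ to the cell with $\ell_i=\delta_i\min\{\epsilon_i,\lambda\}/\mu$ on $Z$. Then $\ell(N)\ge4$, and the same two lemmas give $G\ge\mu P(N)/8$. □
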